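# Social Sampling Beyond the Second Eigenvalue

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In social sampling, each polled member of a network reports a degree-weighted count of the neighbors who have some property. Dasgupta, Kumar, and Sivakumar bounded the number of respondents needed to estimate the property's prevalence in terms of the second eigenvalue of the network. We show that a pollster who knows the network can use any later eigenvalue instead.

Let $\sigma^2$ be a known upper bound on their variance expression, with the $(k+1)$st largest absolute eigenvalue in place of the second. Then $O(k+(\sigma^2/\epsilon^2+\min\{k,1/\epsilon\})\log(1/\delta))$ nonadaptively chosen respondents give additive error $\epsilon$ with probability $1-\delta$. We also prove a refined form of this bound and, for $\epsilon$ and $\delta$ below an absolute constant, a matching lower bound for adaptive estimators. This determines the worst-case sample complexity in all four parameters up to an absolute constant. We make no claim about running time.

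**Keywords:** Polling, Social networks, Sample complexity

## 1. INTRODUCTION

A poll estimates the share of a population that has some property by questioning a few of its members. When respondents speak only for themselves, additive error $\epsilon$ with failure probability $\delta$ takes order $\epsilon^{-2}\log(1/\delta)$ interviews in a large population [5]. Dasgupta, Kumar, and Sivakumar [7] proposed to lower this cost by asking respondents about their friends.

**The framework.** Let $G=(V,E)$ have $n$ nodes, $m$ edges, and no isolated nodes. The goal is to estimate the average $\bar f$ of an unknown $f:V\to\{0,1\}$. A polled node $u$ reports
$$a_u=\sum_{v\in N(u)} f(v)/d_v,$$
where $N(u)$ is its neighborhood and $d_v$ is the degree of $v$. Let $A$ and $D$ be the adjacency and degree matrices. Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the absolute values of the eigenvalues of $L=D^{-1/2}AD^{-1/2}$, with $\lambda_i=0$ for $i>n$. Define
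$$\sigma_k(f)^2=\frac{2m}{n^2}\,\lambda_{k+1}^2\,\|D^{-1/2}f\|^2 .$$
The Ideal estimator of [7] draws respondents independently, in proportion to degree. The main theorem of that paper (Theorem 4) says that $\lceil 2\sigma_1(f)^2/(\epsilon^2\delta)\rceil$ respondents suffice. Its proof works with $L^2$, so $\lambda_2$ is an absolute eigenvalue there too.

**Community-induced variance.** Two communities are enough to erase the savings. Let $G$ consist of two disjoint $d$-regular expanders of equal size, and let $f$ be the indicator of one of them. Then $\lambda_2=1$, and Ideal has exactly the variance of an ordinary poll, although $\lambda_3^2$ can be $O(1/d)$. We ask what a poll must cost when only $k$ eigenvalues are large.

**Main results.** Write $\ell=\log(1/\delta)$ and $s=\min\{k,1/\epsilon\}$, and set
$$R=\min\left\{\frac{\ell}{\epsilon^2},\;\; k+\frac{\sigma^2\ell}{\epsilon^2}+\frac{s\,\ell}{\log(2+s\epsilon^2/\sigma^2)}\right\}.\tag{1}$$
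Suppose that the pollster knows $G$ and a bound $\sigma\ge\sigma_k(f)$. We show that $O(R)$ respondents suffice for all $\epsilon,\delta\le1/2$ (Theorem 10). The respondents are chosen in advance and answer the same question as in [7]. Knowing $G$ is more than Ideal requires; it is the setting of a social networking site, also considered in [7, Section 3.3].

Conversely, for every $k$ and $\sigma$, and all $\epsilon,\delta$ below an absolute constant, some network requires $\Omega(R)$ respondents (Theorem 14). This holds even if the pollster is adaptive and sees the individual values of each respondent and all of its neighbors. The hard networks may be irregular and disconnected.

Taking $k=1$ recovers the bound of [7] up to a constant. In the example above, taking $k=2$ lowers the cost at constant confidence from order $1/\epsilon^2$ to $O(1+1/(d\epsilon^2))$.

The main difficulty is to avoid multiplying $k$ by $\ell$, as taking a median of repeated polls would do. After the $k$ leading eigenvectors are removed from the responses, the residual has small variance but can have very large entries. The pollster does not know where those entries are. We construct a sample, whose size can be as small as $O(k)$, that averages every combination $z$ of the rescaled leading eigenvectors exactly and also approximates the average of $1-\cos z$. Since the cosine is bounded, a set of respondents of small weight has little effect on the second average. The estimator can therefore discard outliers safely.

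## 2. RELATED WORK

The second-eigenvalue bound of [7] extends an expander sampler of Goldreich and Wigderson [11]. Later work on neighborhood polling, including that of Wang et al. [23] and of Nettasinghe and Krishnamurthy [19], concentrates on pollsters with limited access to the network. Linderman and Steinerberger [17] study weighted node sets for averaging smooth functions on a graph.

The closest upper bounds come from general methods for averaging a function near a known $k$-dimensional space. One can learn the function from $O(k)$ values, as in Chen and Price [6], and use the fit as a control variate; see also Krieg [13]. Alternatively, one can balance the sample on the space, as in the cube method of Deville and Tillé [8]. Bansal's sub-isotropic rounding [1] does this while retaining Bernstein-type concentration.

Either route gives $O(k+\sigma^2/\epsilon^2)$ respondents at constant confidence, and a median of balanced polls gives (1) with $k$ in place of $s$. Thus our upper bound for $k\le1/\epsilon$ can be assembled from known tools. To our knowledge, the bound for $k>1/\epsilon$ and the joint lower bound are new. The gain can be polynomial. For $\sigma^2=\epsilon$, $\ell=1/\epsilon$, and $k=1/\epsilon^2$, we have $R=O(\epsilon^{-2})$, whereas the median bound has order $\epsilon^{-3}/\log(1/\epsilon)$. Applying Bernstein's inequality directly to the residual leaves a term $\sqrt k\,\ell/\epsilon$, which here is $\epsilon^{-3}$.

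Kunsch and Rudolf [14] determined the optimal dependence on confidence for integration in Sobolev spaces of sufficient smoothness. Their control variate rests on a deterministic approximation guarantee, which we do not assume.

Our sample is a kind of sparsifier. Sparsifiers of linear size are known for squares [2], also with linear constraints [15], and more recently for other powers $|z|^p$ [21, 24]. Results for Huber-type losses and Lipschitz nonlinearities [10, 12, 18] use more than linearly many points in the dimension. We borrow the repeated partial-coloring scheme of Reis and Rothvoss [20, 21], Rothvoss's projection of a Gaussian vector onto a convex body [22], a change of density in the manner of Lewis [16], and Maurey's empirical method for covering convex hulls. We apply the last of these to compound Poisson vectors, which handles $1-\cos z$ without a logarithmic loss.

## 3. ALGORITHMS

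### 3.1 Notation

For a probability vector $w$ on $V$ and $z\in\mathbb R^V$, write $w(z)=\sum_u w_uz_u$ and $\|z\|_w^2=w(z^2)$. For $Q\subseteq V$, write $w(Q)=\sum_{u\in Q}w_u$. Functions and products of vectors are taken coordinatewise, and a norm without a subscript is Euclidean. Logarithms are natural, and all implied constants are absolute. We use Gaussian concentration and Sudakov's inequality in the following forms [4].

**FACT 1.** *(a) If $g$ is a standard Gaussian vector and $F$ is $\kappa$-Lipschitz with $\mathrm E[F(g)]=0$, then $\mathrm E[e^{F(g)}]\le e^{\kappa^2/2}$.*

*(b) An ellipsoid whose squared semi-axes sum to $S$ can be covered by $e^{O(S/\rho^2)}$ balls of radius $\rho$.*

### 3.2 Rescaling the responses

We first rescale the responses so that they are bounded and lie near a known subspace in which no node has large leverage.

**LEMMA 2.** *Let $1\le k<n$. There are a positive probability vector $q$ and a $k$-dimensional space $W\subseteq\mathbb R^V$, depending only on $G$ and $k$, for which the following hold with $y_u=a_u/(4nq_u)$.*

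*(a) $z_u^2\le 2k\|z\|_q^2$ for all $z\in W$ and $u\in V$.*

*(b) $y\in[0,1]^V$ and $q(y)=\bar f/4$.*

*(c) $y=z^\star+h$, where $z^\star\in W$, $q(h)=0$, and $\|h\|_q\le\sigma_k(f)$.*

PROOF. Both $\pi_u=d_u/2m$ and $p_u=\frac1n\sum_{v\in N(u)}1/d_v$ are probability vectors. The matrix $D^{-1}A$ is similar to $L$ and self-adjoint with respect to $\pi$. Take $\pi$-orthonormal eigenvectors $\phi_1=\mathbb 1,\phi_2,\dots,\phi_k$ corresponding to $\lambda_1,\dots,\lambda_k$, and let $b_u=\pi_u(\phi_1(u),\dots,\phi_k(u))^T$.

Choose $q$ to minimize $\log\det S(q)$, where $S(q)=\sum_u b_ub_u^T/q_u$, over probability vectors $q\ge(\pi+p)/4$. Let $W$ consist of the vectors $z_u=b_u^Tx/q_u$ with $x\in\mathbb R^k$. Since $\|z\|_q^2=x^TS(q)x$, Cauchy–Schwarz gives $z_u^2\le K_u\|z\|_q^2$, where
$$K_u=\frac{b_u^TS(q)^{-1}b_u}{q_u^2}=-\frac{\partial}{\partial q_u}\log\det S(q).$$
By optimality, $K_u=\max_vK_v$ whenever $q_u$ exceeds its lower bound. These nodes carry at least half of the mass of $q$, and $\sum_uq_uK_u=k$. This proves (a).

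Part (b) follows from $0\le a_u\le np_u\le4nq_u$ and $\sum_ua_u=n\bar f$.

For (c), let $\tilde f=(2m/n)D^{-1}f$ and $g=D^{-1}A\tilde f$, so that $y=\pi g/(4q)$. The component $g'$ of $g$ orthogonal to $\phi_1,\dots,\phi_k$ satisfies $\pi(g')=0$ and $\|g'\|_\pi\le\lambda_{k+1}\|\tilde f\|_\pi=\sigma_k(f)$. Take $h=\pi g'/(4q)$ and use $\pi\le4q$. □

### 3.3 Choosing the respondents

We obtain the sample by repeatedly thinning the support of $q$. The next two lemmas describe one round. In both, $I\subseteq V$ has size $M\ge64k$ and carries weights satisfying
$$0<w_u\le \frac1M\quad(u\in I),\qquad \sum_{u\in I}w_uz_u^2\le2\|z\|_q^2\quad(z\in W).\tag{2}$$
Let $\gamma=(k/M)^{1/4}$. Let $\mathcal C\subseteq\mathbb R^I$ be the closed convex hull of $0$ and the vectors
$$\left(w_u(1-\cos z_u)/\|z\|_q^2\right)_{u\in I},\qquad z\in W\setminus\{0\}.$$
By (2), every $c\in\mathcal C$ is nonnegative and has $\sum_uc_u\le1$.

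**LEMMA 3.** *For an absolute constant $C_1$, there is a set $\mathcal N\subseteq\mathbb R^I$ of size at most $e^{C_1M}$ with the following property. For every $c\in\mathcal C$, some $c'\in\mathcal N$ satisfies $|c_u-c'_u|\le C_1\gamma/M$ for all but at most $M/16$ nodes $u$.*

PROOF. For a finite $\mathcal N$, the vectors $c$ satisfying the conclusion form a closed set. It therefore suffices to treat finite combinations
$$c_u=w_u\sum_i\nu_i\frac{1-\cos z^i_u}{\|z^i\|_q^2},\qquad \nu_i\ge0,\quad\sum_i\nu_i\le1.$$
Let $t_u\in\{1,\frac12,\frac14,\dots\}$ satisfy $Mw_u\le t_u<2Mw_u$. For each distinct value $t$ among the $t_u$, define
$$Z_t=\sum_i(P_{t,i}-P'_{t,i})z^i\in W,$$
where $P_{t,i}$ and $P'_{t,i}$ are independent Poisson variables of mean $t\nu_i/(2\|z^i\|_q^2)$. Then $\mathrm E\|Z_t\|_q^2\le t$, and the Poisson characteristic function gives
$$\chi_u:=\mathrm E[\cos Z_{t_u}(u)]=\exp(-t_uc_u/w_u).$$

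Regard $\zeta=(Z_t)_t$ as a vector in the orthogonal sum of copies of $(W,\|\cdot\|_q)$. Then $\mathrm E\|\zeta\|^2\le2$. The linear map $\Phi$ given by $(\Phi\zeta)_u=Z_{t_u}(u)$ does not depend on $c$. By Lemma 2(a), its squared Frobenius norm is at most $2kM$.

Let $T=\lceil\sqrt{M/k}\rceil$ and $F(Y^1,\dots,Y^T)=\frac1T\sum_j\cos Y^j$. The map $F$ is $T^{-1/2}$-Lipschitz. For independent copies $\zeta^1,\dots,\zeta^T$ of $\zeta$, the expected squared distance from $F(\Phi\zeta^1,\dots,\Phi\zeta^T)$ to $\chi$ is at most $M/T$. By Markov's inequality, some outcome satisfies both
$$\|F(\Phi\zeta^1,\dots,\Phi\zeta^T)-\chi\|^2\le3M/T\quad\text{and}\quad\sum_j\|\zeta^j\|^2\le6T.$$
The second condition places $(\Phi\zeta^j)_j$ in a fixed ellipsoid whose squared semi-axes sum to at most $12kMT^2\le48M^2$. By Fact 1(b), $e^{O(M)}$ balls of radius $\sqrt M$ cover this ellipsoid. The image $\chi'$ under $F$ of one of their centers therefore satisfies
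$$\|\chi-\chi'\|\le(\sqrt3+1)\sqrt{M/T}\le3\gamma\sqrt M.$$

For each center, put into $\mathcal N$ the vector $c'_u=-(w_u/t_u)\log\max\{\chi'_u,e^{-64}\}$. For the center just found, at most $M/32$ nodes have $|\chi_u-\chi'_u|>17\gamma$. Since $\sum_ut_uc_u/w_u\le2M$, at most $M/32$ nodes have $\chi_u<e^{-64}$. At every other node, $|c_u-c'_u|\le17e^{64}\gamma/M$. □

This covering yields a random change of weights that removes a quarter of $I$.

**LEMMA 4.** *For an absolute constant $B$, there is a random $x\in[-1,1]^I$ such that (a)–(c) always hold, and (d) holds for every $\theta\in\mathbb R^I$.*

*(a) $\sum_uw_ux_u=0$, and $\sum_uw_ux_uz_u=0$ for all $z\in W$.*

*(b) $|\sum_uw_ux_u(1-\cos z_u)|\le B\gamma\|z\|_q^2$ for all $z\in W$.*

*(c) At least $M/4$ coordinates of $x$ equal $-1$.*

*(d) $\mathrm E[e^{\langle\theta,x\rangle}]\le e^{B^2\|\theta\|^2}$.*

PROOF. Let $U\subseteq\mathbb R^I$ be spanned by $\mathbb 1$, $w$, and the vectors $wz$ with $z\in W$. Then $\dim U\le k+2$. Define the symmetric convex set
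$$\mathcal K=\Big\{x\in[-1,1]^I\cap U^\perp:\ \max_{c\in\mathcal C-\mathcal C}\langle c,x\rangle\le B\gamma\Big\}.$$
Every point of $\mathcal K$ satisfies (a) and (b). Let $g$ have independent centered Gaussian coordinates of variance $B^2$, and let $x$ be the point of $\mathcal K$ nearest to $g$. Let $\mathcal E$ be the event that at least $3M/4$ coordinates of $x$ are $\pm1$. We claim that $\Pr[\mathcal E]\ge1/2$ when $B$ is large.

The origin satisfies all inequality constraints strictly, so the Karush–Kuhn–Tucker conditions give
$$g=x+b+\mu c+b'.$$
Here $b'\in U$, $c\in\mathcal C-\mathcal C$, $\mu\ge0$, and $\mu\langle c,x\rangle=\mu B\gamma$. Also $b_ux_u\ge0$, and $b_u=0$ unless $|x_u|=1$. Taking the inner product with $x$ gives $\mu B\gamma\le\|g\|\sqrt M$.

Suppose that $\mathcal E$ fails and $\|g\|\le2B\sqrt M$. Then $\mu\le2M/\gamma$. By Lemma 3, some $c'\in\mathcal N-\mathcal N$ is within $2C_1\gamma/M$ of $c$ outside at most $M/8$ coordinates. More than $M/4$ coordinates have $b_u=0$. Hence there is a set $S$ of at least $M/8$ coordinates on which
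$$|g_u-\mu c'_u-b'_u|\le C_2:=1+4C_1.$$
So the restriction $g_S$ is within $C_2\sqrt M$ of the span of $c'_S$ and $U_S$. This span has dimension at most $k+3\le M/16$.

For fixed $S$ and $c'$, the squared distance from $g_S$ to this span is $B^2Y$, where $Y$ is chi-squared with at least $M/16$ degrees of freedom. We have
$$\Pr[B^2Y\le C_2^2M]\le e^{C_2^2M}\,\mathrm E[e^{-B^2Y}]\le e^{C_2^2M}(1+2B^2)^{-M/32}.$$
There are at most $2^Me^{2C_1M}$ pairs $(S,c')$, so the union has probability at most $1/4$ for a large absolute $B$. Markov's inequality gives $\Pr[\|g\|>2B\sqrt M]\le1/4$, and the claim follows.

We output $x$ conditioned on $\mathcal E$. Since $\sum_ux_u=0$, at most $M/2$ coordinates equal $1$, which gives (c). The map $g\mapsto x$ is odd and 1-Lipschitz, and $\mathcal E$ is invariant under $g\mapsto-g$. Fact 1(a) now gives
$$\mathrm E[e^{\langle\theta,x\rangle}\mid\mathcal E]=1+\mathrm E[\cosh\langle\theta,x\rangle-1\mid\mathcal E]\le1+2\big(e^{B^2\|\theta\|^2/2}-1\big)\le e^{B^2\|\theta\|^2}.\quad\square$$

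Algorithm 1 repeats this step on the lighter half of the remaining nodes. Let $\omega=12/11$.

---
**Algorithm 1** Balanced sample($r$).

**Require:** $q$ and $W$ from Lemma 2, sample size $r$.

1. Let $J\ge0$ be the least integer with $r\omega^J\ge n$, and set $w^J=q$.
2. For $j=J-1,\dots,0$, set $w^j=w^{j+1}$ and let $S$ be the size of its support. If $S>r\omega^j$, let $I$ be the $\lfloor S/2\rfloor$ lightest nodes of the support, draw $x$ from Lemma 4, and multiply $w^j_u$ by $1+x_u$ for each $u\in I$.
3. Return $w=w^0$.
---

**LEMMA 5.** *There is an absolute constant $C_0$ such that, for $r\ge C_0k$, Algorithm 1 is well defined and returns a probability vector $w$ with at most $r$ nonzero entries. For all $z\in W$, it satisfies*
$$w(z)=q(z),\qquad|w(1-\cos z)-q(1-\cos z)|\le\tfrac18\|z\|_q^2,\qquad\|z\|_w^2\le\tfrac54\|z\|_q^2.\tag{3}$$

PROOF. The third property follows from the second by replacing $z$ with $tz$ and letting $t\to0$. We show by downward induction that each $w^j$ is a probability vector that satisfies (3) and has support of size at most $r\omega^j$.

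If round $j$ applies Lemma 4, then $M=|I|\ge S/3>r\omega^j/3\ge64k$, provided that $C_0\ge192$. For each node of $I$, at least $M$ nodes are at least as heavy, so its weight is at most $1/M$. Thus (2) holds. By Lemma 4(c), the new support has size at most $11S/12\le r\omega^j$.

Lemma 4(a) preserves the total mass and the first property in (3). By Lemma 4(b), the accumulated error in the second property is at most
$$B\|z\|_q^2\sum_{j\ge0}\left(\frac{3k}{r\omega^j}\right)^{1/4}.$$
This is at most $\|z\|_q^2/8$ when $C_0$ is large. □

Although the respondents are dependent, their weighted averages satisfy a Bennett-type inequality.

**LEMMA 6.** *There is an absolute constant $c_0>0$ such that, for $r\ge C_0k$ and every $\theta\in\mathbb R^V$,*
$$\mathrm E\exp\big(c_0r\,(w(\theta)-q(\theta))\big)\le\exp\big(2c_0r\,q(\theta^2e^{2|\theta|})\big).$$

PROOF. Let $X^j_u=rw^j_u/6$ and $\kappa_j=\omega^{-j}/2$. A weight changes in round $j$ only if $X_u^{j+1}\le\kappa_j$, and it at most doubles. Nodes with $q_u>6/r$ therefore never change, and we omit them below. For all other nodes, $X^j_u\in[0,1]$ throughout.

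For each node define a nondecreasing sequence, suppressing the index $u$:
$$\mu_0=\max\{e^{\theta_u}-1,-\tfrac12\},\qquad\mu_{j+1}=\mu_j+\frac{\mu_j^2\kappa_j}{25(1+\mu_j\kappa_j)}.$$
Let $\alpha=1/(50B^2)$ and $\Psi_j=\prod_u(1+\mu_{j,u}X^j_u)^\alpha$. We claim that $\mathrm E[\Psi_j\mid w^{j+1}]\le\Psi_{j+1}$.

For nodes outside $I$, it is enough that $\mu_j\le\mu_{j+1}$. For $u\in I$, write $X=X_u^{j+1}$ and $\xi_u=\mu_jX/(1+\mu_jX)\in[-1,1]$. Then
$$1+\mu_jX(1+x_u)\le(1+\mu_jX)e^{\xi_ux_u}.$$
Lemma 4(d) bounds $\mathrm E[e^{\alpha\langle\xi,x\rangle}]$ by $\prod_{u\in I}(e^{\xi_u^2/50})^\alpha$. The claim follows from
$$(1+\mu_jX)e^{\xi_u^2/50}\le1+\mu_jX+\frac{\mu_j^2X^2}{25(1+\mu_jX)}\le1+\mu_{j+1}X,$$
where the last step uses $X\le\kappa_j$ and the monotonicity of $X/(1+\mu_jX)$.

Next we show that $\mu_J\le\mu_0+\mu_0^2$. If $\mu_0\le0$, the sequence stays in $[\mu_0,0]$, and its total increase is at most $\frac2{25}\mu_0^2\sum_j\kappa_j\le\mu_0^2$. If $\mu_0>0$, then $\mu_{j+1}\le\frac{26}{25}\mu_j$, so $\mu_j\kappa_j\le\nu_j:=\mu_0(24/25)^j$. Hence
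$$\frac{\mu_{j+1}}{\mu_j}\le1+\frac{\nu_j}{25(1+\nu_j)}\le\frac{1+\nu_j}{1+\nu_{j+1}},$$
and the product of these ratios is at most $1+\mu_0$.

Finally, $\mu_0+\mu_0^2\le\theta_u+2\theta_u^2e^{2|\theta_u|}$. When $\mu_0=e^{\theta_u}-1$, this is Taylor's theorem for $e^{2\theta_u}-e^{\theta_u}$. Otherwise it follows from $-1/4\le\theta_u+\theta_u^2$. Convexity gives $e^{\theta_uX}\le1+\mu_0X$ for $X\in[0,1]$. With $c_0=\alpha/6$, we conclude that
$$\mathrm E\exp\Big(c_0r\sum_uw_u\theta_u\Big)\le\mathrm E[\Psi_0]\le\Psi_J\le\exp\Big(c_0r\sum_uq_u\big(\theta_u+2\theta_u^2e^{2|\theta_u|}\big)\Big).\quad\square$$

**COROLLARY 7.** *Let $r\ge C_0k$ and fix $\phi\in\mathbb R^V$.*

*(a) $\mathrm E[w(\phi)]=q(\phi)$ and $\mathrm{var}(w(\phi))\le4q(\phi^2)/(c_0r)$.*

*(b) If $|\phi|\le1$, $q(\phi^2)\le\nu$, and $0<\nu\le\beta$, then $\Pr[w(\phi)\ge q(\phi)+3\beta]\le(1+\beta/\nu)^{-c_0r\beta/4}$.*

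PROOF. Apply Lemma 6 to $\theta=t\phi$. For (a), compare the first- and second-order terms at $t=0$. For (b), take $t=\frac14\log(1+\beta/\nu)$. Then $2t^2e^{2t}\nu\le te^{4t}\nu\le2t\beta$, and Markov's inequality bounds the probability by $e^{-c_0rt\beta}$. □

### 3.4 Estimating size

Algorithm 2 looks for a nearly bounded element of $W$ that explains the responses outside a set of small weight. Its tests use $y$ only at the polled nodes.

---
**Algorithm 2** Trimmed size estimator.

**Require:** Graph $G$, parameters $k<n$, $\sigma$, $\epsilon$, and sample size $r\ge C_0k$.

1. Set $\eta=\epsilon/500$, $\tau=\sqrt{\sigma^2+\eta}$, and $\beta=\eta^2/\tau^2$.
2. Draw $w$ by Algorithm 1. Poll its support and compute $y_u=a_u/(4nq_u)$ there.
3. For $z\in W$ and $Q\subseteq V$, let $\rho=(y-z)\mathbb 1_{V\setminus Q}$. Call $(z,Q)$ *consistent* if
$$\min_{b\in[0,1]^V}\|z-b\|_q\le\sigma,\qquad w(Q)\le4\beta,\qquad\|\rho\|_w\le2\tau,\qquad|w(\rho)|\le4\eta.$$
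4. Return $\hat f=4q(z)$ for any consistent pair, or $0$ if there is none.
---

We show that the true decomposition is usually consistent, and then that all consistent pairs give nearly the same answer.

**LEMMA 8.** *Suppose that $\sigma_k(f)\le\sigma$. With probability at least $1-4(2+\eta/\sigma^2)^{-c_0r\beta/4}$, the vector $z^\star$ of Lemma 2 belongs to a consistent pair.*

PROOF. The first test holds with $b=y$. Let $T=\tau^2/\eta$ and $Q=\{u:|h_u|>T\}$, so that $\rho=h\mathbb 1_{V\setminus Q}$. Put $\nu=\sigma^2/T^2=\beta\sigma^2/\tau^2\le\beta$.

Each of the four functions $\phi\in\{\mathbb 1_Q,\ \rho^2/T^2,\ \rho/T,\ -\rho/T\}$ satisfies $|\phi|\le1$, $q(\phi^2)\le\nu$, and $q(\phi)\le\nu$. For the last two, the bound on the mean uses $q(h)=0$, which gives $|q(\rho)|=|q(h\mathbb 1_Q)|\le\sigma^2/T$.

By Corollary 7(b), all four have $w(\phi)\le4\beta$ with the stated probability. Since $T^2\beta=\tau^2$ and $T\beta=\eta$, these inequalities are the remaining tests. □

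**LEMMA 9.** *If $(z^1,Q^1)$ and $(z^2,Q^2)$ are consistent, then $|q(z^1)-q(z^2)|\le110\eta$.*

PROOF. Let $z=z^1-z^2$, $\rho=\rho^{(2)}-\rho^{(1)}$, and $Q=Q^1\cup Q^2$, where $\rho^{(i)}$ is the residual of the $i$th pair. Then $z=\rho$ outside $Q$. Also $\|\rho\|_w\le4\tau$, $|w(\rho)|\le8\eta$, and $w(Q)\le8\beta$. Since $\beta\le\tau^2$,
$$w(1-\cos z)\le\tfrac12\|\rho\|_w^2+2w(Q)\le24\tau^2.$$
By (3),
$$\|2\sin(z/2)\|_q=\sqrt{2q(1-\cos z)}\le\sqrt{48\tau^2+\|z\|_q^2/4}\le7\tau+\tfrac12\|z\|_q.$$

The first test provides $b\in[-1,1]^V$ with $\|z-b\|_q\le2\sigma\le2\tau$. The function $2\sin(t/2)$ is 1-Lipschitz, and its absolute value is at least $0.9|t|$ on $[-1,1]$. Thus
$$\|2\sin(z/2)\|_q\ge0.9\|b\|_q-2\tau\ge0.9\|z\|_q-4\tau.$$
Together these bounds give $\|z\|_q\le28\tau$, and so $\|z\|_w\le32\tau$ by (3). Since $q(z)=w(z)$ and $z-\rho$ vanishes outside $Q$, Cauchy–Schwarz gives
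$$|q(z)|\le|w(\rho)|+\sqrt{w(Q)}\,\|z-\rho\|_w\le8\eta+36\sqrt{8\beta}\,\tau\le110\eta.\quad\square$$

**THEOREM 10.** *Let $G$ have no isolated nodes, let $k\ge1$ be an integer, and let $\sigma>0$ and $\epsilon,\delta\in(0,1/2]$. There is a nonadaptive estimator, depending only on $G$ and these parameters, that always polls $O(R)$ nodes, with $R$ as in (1), and uses only their responses $a_u$. For every $f$ with $\sigma_k(f)\le\sigma$, it satisfies $|\hat f-\bar f|<\epsilon$ with probability at least $1-\delta$.*

PROOF. Take $q$ from Lemma 2 with $k=1$, and average $4y_u$ over independent draws from $q$. By Hoeffding's inequality, $O(\ell/\epsilon^2)$ draws suffice. It remains to attain the second expression in (1). If $k\ge n$, we poll everyone and use $\sum_ua_u=n\bar f$. So assume $k<n$.

Suppose first that $k>1/\epsilon$. Since $4q(z^\star)=\bar f$, Lemmas 8 and 9 show that Algorithm 2 has error at most $440\eta<\epsilon$ with probability $1-\delta$, provided that
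$$r\ge C_0k+\frac{4\log(4/\delta)}{c_0\log(2+\eta/\sigma^2)}\left(\frac{\sigma^2}{\eta^2}+\frac1\eta\right).$$
The right side is $O\big(k+\sigma^2\ell/\epsilon^2+\ell/(\epsilon\log(2+\epsilon/\sigma^2))\big)$, as required for $s=1/\epsilon$.

Now suppose that $k\le1/\epsilon$, and let $x=k\epsilon^2/\sigma^2$. By Lemmas 2 and 5, $4w(y)-\bar f=4w(h)$. Take $r=\lceil C(k+2\sigma^2/\epsilon^2)\rceil$ for a large constant $C$. By Corollary 7(a) and Chebyshev's inequality, the estimate $4w(y)$ fails with probability at most $1/(4(2+x))$. The median of an odd number $t$ of independent estimates therefore fails with probability at most $(2+x)^{-t/2}$. So $t=O(1+\ell/\log(2+x))$ suffices, and $tr=O(k+\sigma^2\ell/\epsilon^2+k\ell/\log(2+x))$. □

To compare with [7, Theorem 4], take $k=1$ and $x=\epsilon^2/\sigma^2$, so that $R\le1+\ell/x+\ell/\log(2+x)$. If $1/\delta\le(2+x)^2$, the last term is at most $2$. Otherwise $1/(x\delta)\ge\delta^{-1/2}\ge\ell/2$. In both cases $R=O(\lceil\sigma^2/(\epsilon^2\delta)\rceil)$.

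On a regular graph, $\sigma_k(f)^2=\lambda_{k+1}^2\bar f\le\lambda_{k+1}^2$, so no prior information about $f$ is needed.

**COROLLARY 11.** *Let $G$ be a known $d$-regular graph with $\lambda_{k+1}=O(d^{-1/2})$, and let $\epsilon,\delta\in(0,1/2]$. Then*
$$O\Big(k+\Big(\frac1{d\epsilon^2}+\min\Big\{k,\frac1\epsilon\Big\}\Big)\log\frac1\delta\Big)$$
*respondents suffice, for every $f$, to obtain error less than $\epsilon$ with probability $1-\delta$.*

## 4. LOWER BOUNDS

In this section, polling $u$ reveals $f$ on all of $\{u\}\cup N(u)$. The estimator knows the graph and may be randomized and adaptive. Its cost is the largest number of nodes it ever polls.

### 4.1 Two reductions

The first lemma is the classical sampling bound, in a form for finite populations; compare [5] and [14, Lemma 2.1].

**LEMMA 12.** *There is an absolute constant $c_1\in(0,1/16]$ with the following property. Let $\epsilon',\delta\le c_1$ and $1\le K\le c_1\ell/\epsilon'^2$. Estimating the average of $K$ bits with error less than $\epsilon'$ and probability $1-\delta$ requires reading more than $K/2$ of them.*

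PROOF. Let the bits be independent and uniform, and suppose that at most $K/2$ are read. Given the transcript, the sum $Y$ of the $K'\ge K/2$ unread bits is binomial. By symmetry, any output fails with probability at least $\Pr[Y\ge K'/2+\epsilon'K]$. The standard binomial estimate $\Pr[Y\ge K'/2+x]\ge c\,e^{-Cx^2/K'}$, valid for $0\le x\le K'/4$, bounds this below by $c\,\delta^{2Cc_1}$. This exceeds $\delta$ when $c_1$ is small. □

The second lemma scales the accuracy and the spectral parameter together.

**LEMMA 13.** *Let $H$ be $d$-regular with $d\ge1$, let $\lambda>\lambda_{k+1}(H)$, and let $t\ge1$ be an integer. There are a graph $G$ and a map from Boolean functions $g$ on $H$ to Boolean functions $f$ on $G$ such that*
$$\bar f=\bar g/t,\qquad\sigma_k(f)^2\le2\lambda^2\bar g/t^2,$$
*and each poll in $G$ can be answered with one poll in $H$.*

PROOF. Replace each node of $H$ by $b$ twins and each edge by a complete bipartite graph. Attach $t-1$ leaves to each twin. Let $f$ copy $g$ on the twins and vanish on the leaves. The claims about $\bar f$ and about polls are immediate.

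Let $n'$ be the total number of twins and $d'=db+t-1$ their degree. Then $n=tn'$, $2m\le2d'n'$, and $\|D^{-1/2}f\|^2=\bar gn'/d'$. Hence $\sigma_k(f)^2\le2\lambda_{k+1}(G)^2\bar g/t^2$.

The block of $L$ on the twins has singular values $(db/d')\lambda_i(H)$ and zeros. The rest of $L$ has norm $\sqrt{(t-1)/d'}$. By Weyl's inequality, $\lambda_{k+1}(G)\le\lambda$ when $b$ is large. □

### 4.2 Optimality of the sample size

We use Friedman's theorem [9]; see also [3]. For fixed $d\ge3$ and all large even $n_0$, it gives a simple $d$-regular graph on $n_0$ nodes with $d\lambda_2\le2\sqrt{d-1}+o(1)$. In particular, $\lambda_2<2/\sqrt d$ when $n_0$ is large.

**THEOREM 14.** *There is an absolute constant $c>0$ such that, for every integer $k\ge1$, every $\sigma>0$, and all $\epsilon,\delta\in(0,c]$, some graph $G$ without isolated nodes has the following property. Any estimator that achieves $|\hat f-\bar f|<\epsilon$ with probability at least $1-\delta$ for every Boolean $f$ with $\sigma_k(f)\le\sigma$ has cost at least $cR$.*

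PROOF. Let $x=s\epsilon^2/\sigma^2$ and $\sigma'=\min\{\sigma,1\}$. Then $R\le R_1+R_2+R_3$, where
$$R_1=\min\{k,\ell/\epsilon^2\},\qquad R_2=\sigma'^2\ell/\epsilon^2,\qquad R_3=s\ell/\log(2+x).$$
It suffices to find a hard graph for each term. We assume $c\le c_1/4$.

*The first term.* Let $G$ consist of $K=\min\{k,\lfloor c_1\ell/\epsilon^2\rfloor\}$ disjoint cliques of a common degree $d\ge1/\sigma$. Then $\sigma_k(f)\le\lambda_{k+1}\le1/d\le\sigma$ for every $f$. If $f$ is constant on each clique, a poll reveals one of $K$ bits. Lemma 12 gives cost $\Omega(R_1)$.

*The second term.* Let $t=\lceil3/\sigma'\rceil\le4/\sigma'$. If $t\epsilon\le c_1$, apply Lemma 13 with $\lambda=2$ to a matching with $\lfloor c_1\ell/(t\epsilon)^2\rfloor$ edges, taking $g$ constant on each edge. Then $\sigma_k(f)^2\le8/t^2\le\sigma^2$. Lemma 12 with $\epsilon'=t\epsilon$ gives cost $\Omega(R_2)$.

If $t\epsilon>c_1$, then $\sigma'<4\epsilon/c_1\le1$. Hence $\sigma=\sigma'$ and $x\ge c_1^2/16$. It follows that $R_2=s\ell/x=O(R_3)$, so the next case covers this term.

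*The third term.* Set
$$K=\max\{1,\lfloor s/4\rfloor\},\qquad t=\lfloor1/(4K\epsilon)\rfloor,\qquad d=4+2\lceil256x\rceil.$$
Then $s/8\le K\le s\le k$ and $t\ge1/(8K\epsilon)$. Let $H$ consist of $K$ disjoint copies of a $d$-regular graph with $\lambda_2<2/\sqrt d$. Choose the size $n_0$ of each copy to be a multiple of $2(d+1)$ and at least $4(d+1)\ell$. Apply Lemma 13 with $\lambda=2/\sqrt d$. Whenever $g$ is supported in one copy,
$$\sigma_k(f)^2\le\frac{8}{dKt^2}\le\frac{512K\epsilon^2}{d}\le\sigma^2.$$
An estimator of cost $r$ on $G$ thus gives one of cost at most $r$ on $H$. For each such $g$, its error is less than $t\epsilon\le1/(4K)$ with probability $1-\delta$. We may assume $2r/K\le\ell$, since otherwise $r=\Omega(R_3)$ already.

Run this estimator on $g=0$. Some fixed copy receives at most $r/K$ polls in expectation. With probability at least $1/2-\delta\ge1/4$, that copy receives at most $2r/K$ polls and the output is less than $1/(4K)$.

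Independently choose a uniformly random set $U$ of $n_0/(2d+2)$ nodes in that copy. Let $g_U$ equal $1$ on the nodes of the copy that are neither in $U$ nor adjacent to $U$, and $0$ elsewhere. Then $\bar g_U\ge1/(2K)$. Any given $j\le n_0/(4d+4)$ nodes of the copy all lie in $U$ with probability at least $(4d+4)^{-j}$.

If all nodes polled in the copy lie in $U$, the runs on $0$ and on $g_U$ coincide. An output below $1/(4K)$ is a failure for $g_U$. Averaging over $U$ gives
$$\delta\ge\tfrac14(4d+4)^{-2r/K}.$$
Since $\delta\le1/16$, we obtain $r\ge K\ell/(4\log(4d+4))=\Omega(R_3)$. □

## 5. CONCLUSIONS

For a known network, and for $\epsilon$ and $\delta$ below an absolute constant, expression (1) gives the worst-case cost of social sampling under the assumption $\sigma_k(f)\le\sigma$, up to a constant factor. Each large eigenvalue costs a constant number of respondents, and at most $1/\epsilon$ of them contribute to the cost of higher confidence.

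Our constants are large, and we do not know how to carry out the projection in Lemma 4 or the search in Algorithm 2 efficiently. Whether the same sample size can be attained in polynomial time for all parameters remains open.
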